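\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Favg}{F_{\mathrm{avg}}}
\newcommand{\Fent}{F_{\mathrm{ent}}}
\newcommand{\Qn}{Q^{n,\eps}}
\newcommand{\Qet}{Q_{\mathrm{et}}^{n,\eps}}

\title{A short proof of the second order achievability bound\\
for the Petz decoder}
\author{Claude}
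\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beigi, Datta and Leditzky proved a second order lower bound on the number of
qubits that $n$ uses of a finite-dimensional memoryless quantum channel can carry
at a fixed error $\eps\in(0,1)$, with a Petz recovery map as the decoder. We give
a short proof of their theorem, for both average and entanglement fidelity. To
each input vector we attach a test on the channel output whose probability of
missing that vector is bounded by a linear function of the input state. The
average fidelity of a random code can then be estimated from first moments, as in
classical coding. The proof needs no decoupling, no operator convexity, and no
conversion from entanglement generation to entanglement transmission. Beyond
linear algebra and basic properties of the Haar measure, it quotes only the
Berry--Esseen theorem.
\end{abstract}

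\section{Introduction}

By the theorem of Lloyd, Shor and Devetak \cite{Llo97,Sho02,Dev05}, the quantum
capacity of a channel $\cN$ is $\lim_{n\to\infty}\frac1n I_c(\cN^{\otimes n})$,
where $I_c$ is the coherent information. The direct half of this theorem says that
every rate below $I_c(\cN)$ is achievable with long enough codes. To learn how
long the codes need to be, one fixes an error $\eps$ and a blocklength $n$, and
asks how many qubits can be sent. We write $\Qn(\cN)$ for this number when the
error is measured by the average fidelity, and $\Qet(\cN)$ when it is measured by
the entanglement fidelity.

\subsection{Main result}

Beigi, Datta and Leditzky \cite[Theorem 3.5]{BDL16} showed that, for every
finite-dimensional channel $\cN$ and every fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
\Qn(\cN)\ \ge\ \Qet(\cN)\ \ge\
nI_c(\cN)+\sqrt{nV_\eps(\cN)}\,\Phi^{-1}(\eps)+O(\log n).
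\end{equation}
Here $V_\eps(\cN)$ is the $\eps$-quantum dispersion and $\Phi$ is the standard
normal distribution function. They showed moreover that the bound is attained by a
subspace code with a Petz recovery map \cite{Pet88} as its decoder.

We give a simpler proof of this result, including the statement about the decoder
(Theorem~\ref{thm:second}). Our decoder is the Petz map of the projection onto the
code space, that is, the ordinary transpose channel of the code. The proof passes
through a one-shot bound (Theorem~\ref{thm:oneshot}) that takes the place of
\cite[Theorem 3.1]{BDL16}. The two one-shot bounds are different, and we neither
use nor reprove the latter.

\subsection{Related works}

The proof in \cite{BDL16} extends the method of Beigi and Gohari \cite{BG14}. It
combines joint convexity of the exponentiated collision relative entropy with a
weak monotonicity lemma for dephasing. Inputs that are not maximally mixed give
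rise to a second error term, which is controlled with smooth entropies.
Tomamichel, Berta and Renes \cite{TBR16} derive the same expansion from the
decoupling bound of Morgan and Winter \cite{MW14}, without an explicit decoder.

The shortest earlier route to \eqref{eq:main} that we know is through the
concurrent papers of Can and Wilde \cite{CW26} and Cheng \cite{Che26}. Its
ingredients are:
\begin{enumerate}[(i)]
\item a formula for the fidelity of a Petz decoder on the joint
reference--output system;
\item an operator inequality that handles the code-dependent inverse in this
formula (operator Jensen in \cite{Che26}, an isometric-embedding inequality in
\cite{CW26});
\item a second Haar moment of the random code;
\item a conversion from entanglement generation to entanglement transmission when
the input is not maximally mixed (in \cite[Lemma 4.4]{CW26} this appends a further
channel to the decoder; see also \cite[Section 3.4]{Che26});
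\item Cheng's trace inequality \cite{Che23};
\item the second order expansion for quantum hypothesis testing \cite{Li14,TH13}.
\end{enumerate}
We keep (v), and we keep the Gram--Schmidt construction and the Berry--Esseen
estimate on which Li's proof of achievability in (vi) rests. Items (i)--(iv) are
no longer needed. In their place we use the choice of an eigenspace, a
first-moment average, and the standard relation between average and entanglement
fidelity \cite{HHH99,Nie02}. That relation is the only place where a second Haar
moment occurs, and it already underlies the first inequality in \eqref{eq:main}.
The papers just cited prove more than we do in other directions. They treat
distillation and error exponents, and they give a better remainder than ours,
improved further in \cite{GW26}.

Most of our tools are borrowed. Packing the output subspaces of random input
vectors is the idea behind \cite{Llo97,Sho02}, and classical distinguishability of
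random codewords is also used in \cite{HSW08}. The fidelity formula
\eqref{eq:pgm} and the conditional mean \eqref{eq:cond} both appear in
\cite{BDL16}. Making the input flat by restricting it to a type class is a familiar
device \cite{HHWY08}. The tests in Lemma~\ref{lem:test} adapt Li's construction
\cite{Li14}. Our contribution is the way that construction is applied, which we
describe next.

\subsection{Overview of the method: one test for each input vector}

Let $P$ project onto a code space and let $\psi$ be a pure state in it. The
transpose channel recovers $\psi$ exactly as well as the pretty good measurement
recognizes $\cN(\psi)$ against $\cN(P-\psi)$. It therefore suffices to find a test
$T_\psi$ that accepts $\cN(\psi)$ and rarely accepts the mean output $\cN(\rho)$.

The usual tests are built from the spectral decomposition of $\cN(\psi)$, which
depends on $\psi$ in a complicated way. We use instead the Kraus decomposition
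$\cN(\psi)=\sum_kN_k\psi N_k^\dagger$, and give the vector $N_k\ket\psi$ the weight
$\tr(N_k\rho N_k^\dagger)$, which does not depend on $\psi$. Li's construction still
works, because it needs neither orthogonal vectors nor weights that match their
norms. The resulting test misses with probability at most
$\bra\psi\Lambda\ket\psi$, for one fixed operator $\Lambda$.

This linearity is used twice. It lets us average over $\psi$ knowing only the mean
of $\psi$. It also lets us split $\rho$ into its eigenspaces at no cost in the
bound on the miss probability. Inside one eigenspace we can take a uniformly random
subspace as the code, so the encoding is isometric from the start.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} contains definitions. Section~\ref{sec:main} proves the
one-shot bound and then \eqref{eq:main}. Section~\ref{sec:example} illustrates the
result on the erasure channel. The relation between the two fidelities is proved in
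Appendix~\ref{app:fid}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional and logarithms are to base $2$. For a unit
vector $\ket\psi$ we write $\psi=\ket\psi\bra\psi$. If $X\ge0$, then $\Pi_X$ is the
projection onto its support and $\nu(X)$ is the number of its distinct nonzero
eigenvalues. Negative powers and logarithms of $X$ are set to zero on its kernel. A
channel $\cN\colon A\to B$ is a completely positive trace preserving map
$\cN(X)=\sum_kN_kXN_k^\dagger$, with finitely many Kraus operators $N_k$. Its adjoint
is $\cN^*(Y)=\sum_kN_k^\dagger YN_k$.

We use the Berry--Esseen theorem \cite[Section XVI.5]{Fel71} in the following form.
Let $Z$ be a real random variable with finitely many values and $\Var Z>0$, and let
$Z^{(n)}$ be a sum of $n$ independent copies of $Z$. There is a constant $C\ge0$,
depending only on the law of $Z$, such that
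\begin{equation}\label{eq:BE}
\Pr\bigl[Z^{(n)}<n\,\E Z+x\sqrt{n\Var Z}\,\bigr]\le\Phi(x)+C/\sqrt n
\qquad\text{for all }n\ge1,\ x\in\mathbb R .
\end{equation}

\subsection{Entropic quantities}

\begin{definition}[Coherent information and dispersion]
Let $\ket{\Psi}_{RA}$ purify an input state $\rho$ of $\cN$. Put
$\omega_{RB}=(\id_R\otimes\cN)(\Psi)$ and
$\Delta=\log\omega_{RB}-I_R\otimes\log\omega_B$, and define
\[
I_c(\cN,\rho)=\tr(\omega_{RB}\Delta),\qquad
V(\cN,\rho)=\tr(\omega_{RB}\Delta^2)-I_c(\cN,\rho)^2 .
\]
Let $I_c(\cN)=\max_\rho I_c(\cN,\rho)$. As in \cite{BDL16}, $V_\eps(\cN)$ is the
minimum of $V(\cN,\rho)$ over the maximizing states $\rho$ if $\eps<1/2$, and the
maximum over these states if $\eps>1/2$. At $\eps=1/2$ either value may be used,
since $\Phi^{-1}(1/2)=0$.
\end{definition}

\begin{definition}[Information density]\label{def:Z}
Fix Kraus operators $N_k$ of $\cN$, an input state $\rho$, and an orthonormal
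eigenbasis $\{\ket y\}$ of $\cN(\rho)$. The probability distribution
\[
p(k,y)=\bra yN_k\rho N_k^\dagger\ket y
\]
has marginals $\lambda_k=\tr(N_k\rho N_k^\dagger)$ and
$\mu_y=\bra y\cN(\rho)\ket y$. We call the random variable
\[
Z=\log\lambda_k-\log\mu_y,\qquad (k,y)\sim p,
\]
an \emph{information density} of $(\cN,\rho)$.
\end{definition}

For suitable Kraus operators, $Z$ is the log-likelihood ratio of Nussbaum and
Szko{\l}a \cite{NS09}, whose first two moments are well known \cite{Li14,TH13}.

\begin{lemma}\label{lem:moments}
The Kraus operators can be chosen so that $\E Z=I_c(\cN,\rho)$ and
$\Var Z=V(\cN,\rho)$.
\end{lemma}

\begin{proof}
Put $\ket{v_k}=(I_R\otimes N_k)\ket\Psi$, so that
$\omega_{RB}=\sum_k\ket{v_k}\bra{v_k}$. A unitary change of Kraus operators
diagonalizes the Gram matrix of these vectors, and then
$\omega_{RB}\ket{v_k}=\lambda_k\ket{v_k}$. The components
$\ket{v_{ky}}=(I_R\otimes\ket y\bra y)\ket{v_k}$ of $\ket{v_k}$ are orthogonal, have
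squared norms $p(k,y)$, and satisfy
\[
\Delta\ket{v_k}=\sum_{y:\,p(k,y)>0}(\log\lambda_k-\log\mu_y)\ket{v_{ky}} .
\]
Hence $\tr(\omega_{RB}\Delta)=\sum_k\bra{v_k}\Delta\ket{v_k}=\E Z$ and
$\tr(\omega_{RB}\Delta^2)=\sum_k\|\Delta\ket{v_k}\|^2=\E Z^2$.
\end{proof}

\section{Entanglement transmission with the transpose channel}\label{sec:main}

\subsection{Protocols}

A code of dimension $m$ for $\cN\colon A\to B$ consists of an $m$-dimensional
subspace $\cH_M\subseteq\cH_A$ and a decoding channel $\cD\colon B\to A$. Its average
fidelity and entanglement fidelity are
\[
\Favg=\int\bra\psi(\cD\circ\cN)(\psi)\ket\psi\,\mathrm d\psi,\qquad
\Fent=\bra\Omega\bigl(\id\otimes(\cD\circ\cN)\bigr)(\Omega)\ket\Omega .
\]
Here $\ket\psi$ is a uniformly distributed unit vector of $\cH_M$, and
$\ket\Omega\in\mathbb C^m\otimes\cH_M$ is maximally entangled. The capacity
$\Qn(\cN)$ is the largest value of $\log m$ among codes for $\cN^{\otimes n}$ with
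$\Favg\ge1-\eps$. The capacity $\Qet(\cN)$ is defined in the same way with $\Fent$.
By Lemma~\ref{lem:fid} we always have $\Favg\ge\Fent$, and so
\begin{equation}\label{eq:compare}
\Qn(\cN)\ge\Qet(\cN).
\end{equation}

Let $P$ be the projection onto $\cH_M$. Our decoder is the Petz recovery map
\begin{equation}\label{eq:petz}
\cD_P(Y)=P\,\cN^*\bigl(\cN(P)^{-1/2}\,Y\,\cN(P)^{-1/2}\bigr)P
+\tr\bigl[(I-\Pi_{\cN(P)})Y\bigr]\frac Pm .
\end{equation}
The first term is the decoder of \cite{BDL16} with reference operator $S=P$. The
second term makes the map trace preserving on all of $B$, and it vanishes on the
outputs of code states. We write $\Favg(P)$ and $\Fent(P)$ for the fidelities of this
code. Since the outputs of $\cD_P$ are supported in $\cH_M$, Lemma~\ref{lem:fid}
gives
\begin{equation}\label{eq:avg-ent}
\Fent(P)=\Favg(P)-\frac{1-\Favg(P)}{m}\ \ge\ \Favg(P)-\frac1m .
\end{equation}

\subsection{One-shot bound}

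The following bound has the form of Shannon's bound for classical channels
\cite{Sha57}.

\begin{theorem}[One-shot bound]\label{thm:oneshot}
Let $\cN$ be a channel, $\rho$ an input state, and $Z$ an information density of
$(\cN,\rho)$. Suppose that the integer $m\ge1$ and the real number $\gamma$ satisfy
\[
\delta:=\Pr[Z<\gamma]+\nu(\rho)\,m\,2^{-\gamma}<1 .
\]
Then there is a projection $P$ of rank $m$ on $\cH_A$ with $\Favg(P)\ge1-\delta$.
\end{theorem}

\paragraph{Outline of the proof:}
\begin{enumerate}[(a)]
\item Attach a test $T_\psi$ to each input vector (Lemma~\ref{lem:test}).
\item Bound the decoding error on $\psi$ by the two errors of $T_\psi$
(Lemma~\ref{lem:cheng}).
\item Select an eigenspace of $\rho$ and average over its subspaces.
\end{enumerate}

\subsection{Tests with a linear error bound}

\begin{lemma}\label{lem:test}
In the setting of Definition~\ref{def:Z}, let $\gamma\in\mathbb R$. There is an
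operator $\Lambda\ge0$ on $\cH_A$ with $\tr(\rho\Lambda)=\Pr[Z<\gamma]$, and for each
unit vector $\ket\psi\in\cH_A$ there is a projection $T_\psi$ on $\cH_B$, such that
\begin{equation}\label{eq:test}
\tr\bigl[(I-T_\psi)\cN(\psi)\bigr]\le\bra\psi\Lambda\ket\psi
\qquad\text{and}\qquad
\tr\bigl[T_\psi\,\cN(\rho)\bigr]\le2^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Number the Kraus operators so that $\lambda_1\le\lambda_2\le\cdots$, and put
\[
G_k=\sum_{y:\ \mu_y\le2^{-\gamma}\lambda_k}\ket y\bra y,\qquad
\Lambda=\sum_kN_k^\dagger(I-G_k)N_k .
\]
Then $\tr(\rho\Lambda)$ is the sum of $p(k,y)$ over the pairs with
$\mu_y>2^{-\gamma}\lambda_k$, which is $\Pr[Z<\gamma]$.

Let $T_\psi$ project onto the span of the vectors $G_kN_k\ket\psi$. Since $I-T_\psi$
annihilates each of them,
\[
\tr\bigl[(I-T_\psi)\cN(\psi)\bigr]
=\sum_k\bigl\|(I-T_\psi)(I-G_k)N_k\ket\psi\bigr\|^2
\le\sum_k\bigl\|(I-G_k)N_k\ket\psi\bigr\|^2=\bra\psi\Lambda\ket\psi .
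\]
Next apply Gram--Schmidt to these vectors in the order $k=1,2,\dots$. This gives
$T_\psi=\sum_k\ket{\xi_k}\bra{\xi_k}$, where $\ket{\xi_k}$ is zero or a unit vector in
the span of the first $k$ of them. As $G_1\le G_2\le\cdots$, the vector $\ket{\xi_k}$
lies in the range of $G_k$, so
$\bra{\xi_k}\cN(\rho)\ket{\xi_k}\le2^{-\gamma}\lambda_k$. Summing over $k$ and using
$\sum_k\lambda_k=1$ proves the second inequality.
\end{proof}

The Gram--Schmidt formulas also show that $T_\psi$ is a measurable function of $\psi$.
To pass from tests to the decoder we use a form of Cheng's trace inequality
\cite[Lemma 1]{Che23}. We include a proof for completeness.

\begin{lemma}[Cheng]\label{lem:cheng}
If $0\le X\le Y$ and $0\le T\le I$, then
\[
\tr\bigl(XY^{-1/2}XY^{-1/2}\bigr)\ge\tr(TX)-\tr\bigl[T(Y-X)\bigr].
\]
\end{lemma}

\begin{proof}
The operators $K=Y^{-1/4}XY^{-1/4}$ and $L=Y^{1/4}TY^{1/4}$ are Hermitian, so
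$\tr(K-L)^2\ge0$. The left-hand side of the lemma is $\tr K^2$, and is therefore at
least $2\tr(KL)-\tr L^2$. Now $\tr(KL)=\tr(TX)$ because $X$ is supported in the support
of $Y$, and $\tr L^2=\tr(TY^{1/2}TY^{1/2})\le\tr(TY)$ because $Y^{1/2}TY^{1/2}\le Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oneshot}}

Take $\Lambda$ and $T_\psi$ from Lemma~\ref{lem:test}.

\paragraph{Error on one vector:}
Let $P$ be any projection on $\cH_A$ and $\ket\psi$ a unit vector in its range. By
\eqref{eq:petz},
\begin{equation}\label{eq:pgm}
\bra\psi(\cD_P\circ\cN)(\psi)\ket\psi
=\tr\bigl[\cN(\psi)\,\cN(P)^{-1/2}\,\cN(\psi)\,\cN(P)^{-1/2}\bigr].
\end{equation}
Apply Lemma~\ref{lem:cheng} with $X=\cN(\psi)$, $Y=\cN(P)$ and $T=T_\psi$, and then the
first inequality in \eqref{eq:test}. This gives
\begin{equation}\label{eq:onevector}
1-\bra\psi(\cD_P\circ\cN)(\psi)\ket\psi
\le\bra\psi\Lambda\ket\psi+\tr\bigl[T_\psi\,\cN(P-\psi)\bigr].
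\end{equation}

\paragraph{Choice of an eigenspace:}
Write $\rho=\sum_{t=1}^{\nu(\rho)}r_t\Pi_t$, where the $r_t$ are the distinct nonzero
eigenvalues and the spectral projection $\Pi_t$ has rank $d_t$. The weights $r_td_t$
sum to one, and
\[
\sum_tr_td_t\left(\frac{\tr(\Pi_t\Lambda)}{d_t}
+\frac m{d_t}\cdot\frac{2^{-\gamma}}{r_t}\right)
=\tr(\rho\Lambda)+\nu(\rho)\,m\,2^{-\gamma}=\delta .
\]
So for some $t$, which we fix and drop from the notation,
\begin{equation}\label{eq:good}
\frac{\tr(\Pi\Lambda)}{d}+\frac md\cdot\frac{2^{-\gamma}}{r}\le\delta<1 .
\end{equation}
Since $r\Pi\le\rho$, the second inequality in \eqref{eq:test} gives
\begin{equation}\label{eq:false}
\tr\bigl[T_\psi\,\cN(\Pi)\bigr]\le2^{-\gamma}/r\qquad\text{for every }\psi .
\end{equation}
This eigenspace is large enough to hold the code. Indeed, if $\psi\le\Pi$, then
\eqref{eq:test} and \eqref{eq:false} give
$1=\tr\cN(\psi)\le\bra\psi\Lambda\ket\psi+2^{-\gamma}/r$. Averaging over an orthonormal
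basis of the eigenspace gives $1\le\tr(\Pi\Lambda)/d+2^{-\gamma}/r$. Comparing with
\eqref{eq:good}, we get $m<d$.

\paragraph{Random code space:}
Let $\ket{\psi_1},\dots,\ket{\psi_d}$ be a Haar-random orthonormal basis of the range of
$\Pi$, and put $P=\psi_1+\dots+\psi_m$. Then $\E\,\psi_1=\Pi/d$. Given $\psi_1$, the
projections $\psi_2,\dots,\psi_d$ are identically distributed and sum to $\Pi-\psi_1$, so
\begin{equation}\label{eq:cond}
\E\,[P-\psi_1\mid\psi_1]=\frac{m-1}{d-1}\,(\Pi-\psi_1)\le\frac md\,\Pi .
\end{equation}
Given $P$, the vector $\ket{\psi_1}$ is uniformly distributed in the code space, because
the law of the basis is invariant under unitary mixing of its first $m$ vectors. Hence
the left-hand side of \eqref{eq:onevector}, at $\psi=\psi_1$, has mean
$1-\E\,\Favg(P)$. The test $T_{\psi_1}$ depends only on $\psi_1$, so \eqref{eq:cond},
\eqref{eq:false} and \eqref{eq:good} give, in turn,
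\[
1-\E\,\Favg(P)
\le\frac{\tr(\Pi\Lambda)}d+\frac md\,\E\tr\bigl[T_{\psi_1}\cN(\Pi)\bigr]
\le\frac{\tr(\Pi\Lambda)}d+\frac md\cdot\frac{2^{-\gamma}}r
\le\delta .
\]
Some realization of $P$ therefore has $\Favg(P)\ge1-\delta$. \qed

\subsection{Asymptotic expansion}

\begin{theorem}[Second order achievability bound]\label{thm:second}
Let $\cN$ be a finite-dimensional channel, $\rho$ an input state, and $\eps\in(0,1)$.
There is a constant $c=c(\cN,\rho,\eps)$ such that, for every $n\ge1$, the channel
$\cN^{\otimes n}$ has a code with the Petz decoder \eqref{eq:petz}, entanglement fidelity
at least $1-\eps$, and dimension $m$ satisfying
\begin{equation}\label{eq:second}
\log m\ge nI_c(\cN,\rho)+\sqrt{nV(\cN,\rho)}\,\Phi^{-1}(\eps)-\nu(\rho)\log n-c .
\end{equation}
In particular,
\[
\Qn(\cN)\ge\Qet(\cN)\ge nI_c(\cN)+\sqrt{nV_\eps(\cN)}\,\Phi^{-1}(\eps)+O(\log n).
\]
\end{theorem}

\begin{proof}
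A one-dimensional code with the decoder \eqref{eq:petz} has fidelity one. By enlarging
$c$, we may therefore assume that $n$ is large.

Choose $Z$ as in Lemma~\ref{lem:moments}, and write $V=V(\cN,\rho)$. With product Kraus
operators and the product eigenbasis, the information density of
$(\cN^{\otimes n},\rho^{\otimes n})$ is a sum $Z^{(n)}$ of $n$ independent copies of $Z$.
Let $C$ be the constant in \eqref{eq:BE} if $V>0$, and let $C=0$ if $V=0$. Put
\begin{align*}
\gamma&=nI_c(\cN,\rho)+\sqrt{nV}\,\Phi^{-1}\Bigl(\eps-\frac{C+2}{\sqrt n}\Bigr)\\
&=nI_c(\cN,\rho)+\sqrt{nV}\,\Phi^{-1}(\eps)+O(1),
\end{align*}
where the second line holds because $\Phi^{-1}$ is Lipschitz near $\eps$. Then
\[
\Pr[Z^{(n)}<\gamma]\le\eps-2/\sqrt n .
\]
For $V>0$ this is \eqref{eq:BE}. For $V=0$ we have $Z^{(n)}=\gamma$ almost surely, so the
probability is zero.

Let $x=2^\gamma/\bigl(\nu(\rho^{\otimes n})\sqrt n\bigr)$. If
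$\lfloor x\rfloor\ge\sqrt n$, apply Theorem~\ref{thm:oneshot} to
$(\cN^{\otimes n},\rho^{\otimes n})$ with $m=\lfloor x\rfloor$. It gives a projection with
$\Favg(P)\ge1-\eps+1/\sqrt n$, and then $\Fent(P)\ge1-\eps$ by \eqref{eq:avg-ent}.
Otherwise $x<2\sqrt n$, and we take a code with $m=1$. In both cases
$m\ge x/(2\sqrt n)$, that is,
\[
\log m\ge\gamma-\log\nu(\rho^{\otimes n})-\log n-1 .
\]
A nonzero eigenvalue of $\rho^{\otimes n}$ is determined by how often each nonzero
eigenvalue of $\rho$ occurs among its $n$ factors. Thus
$\nu(\rho^{\otimes n})\le(n+1)^{\nu(\rho)-1}$, and \eqref{eq:second} follows.

For the last statement, take $\rho$ with $I_c(\cN,\rho)=I_c(\cN)$ and
$V(\cN,\rho)=V_\eps(\cN)$, and use \eqref{eq:compare}.
\end{proof}

\section{Example: 50-50 erasure channel}\label{sec:example}

Let $\dim\cH_A=d\ge2$ and $\cH_B=\cH_A\oplus\mathbb C\ket e$. The 50-50 erasure channel
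has Kraus operators $N_0=J/\sqrt2$, where $J$ is the inclusion of $\cH_A$ in $\cH_B$, and
$N_i=\ket e\bra i/\sqrt2$ for $1\le i\le d$. For $\rho=I/d$ the Gram matrix in the proof of
Lemma~\ref{lem:moments} is already diagonal. If $k=0$, then $\lambda_k=1/2$ and
$\mu_y=1/(2d)$. If $k\ne0$, these two values are exchanged. So $Z=\pm\log d$ with equal
probabilities, and Theorem~\ref{thm:second} gives
\[
\Qet(\cN)\ge\sqrt n\,(\log d)\,\Phi^{-1}(\eps)-\log n-O(1).
\]
For fixed $\eps>1/2$ this recovers the lower bound of order $\sqrt n$ found in
\cite[Section 4]{BDL16}, for a channel of zero capacity. A separate converse argument in
that section shows that $\Qet(\cN)$ stays bounded when $\eps<1/2$.

\appendix
\section{Average fidelity and entanglement fidelity}\label{app:fid}

The identity below is from \cite{HHH99,Nie02}. We give the usual proof, in a form that
also covers decoders whose outputs may leave the code space.

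\begin{lemma}\label{lem:fid}
Every code of dimension $m$ satisfies $\Favg\ge\Fent$. If the outputs of the decoder are
supported in the code space, then $\Favg=(m\Fent+1)/(m+1)$.
\end{lemma}

\begin{proof}
Let $C_j$ be the compressions to $\cH_M$ of Kraus operators of $\cD\circ\cN$. Then
$\Fent=m^{-2}\sum_j|\tr C_j|^2$. The mean of $\psi\otimes\psi$ is the normalized
projection onto the symmetric subspace of $\cH_M\otimes\cH_M$, namely
$(I+W)/(m(m+1))$ with $W$ the swap. Therefore
\[
\Favg=\sum_j\int\bigl|\bra\psi C_j\ket\psi\bigr|^2\,\mathrm d\psi
=\sum_j\frac{|\tr C_j|^2+\tr(C_j^\dagger C_j)}{m(m+1)}
=\frac{m\Fent+\theta}{m+1},
\]
where $\theta=\frac1m\sum_j\tr(C_j^\dagger C_j)=\frac1m\tr[P\,(\cD\circ\cN)(P)]$ and $P$
projects onto $\cH_M$. By Cauchy--Schwarz, $|\tr C_j|^2\le m\tr(C_j^\dagger C_j)$, so
$\theta\ge\Fent$. If the outputs of $\cD$ are supported in $\cH_M$, then $\theta=1$.
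\end{proof}

\end{document}
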